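\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf A short proof of the convergence rates\\[1mm] for Kaczmarz-type algorithms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Popa obtained convergence rates for the Kaczmarz-Tanabe and almost cyclic Kaczmarz algorithms, for their extensions to least squares problems, and for the extended algorithm with maximal residual control. We derive all five from one self-contained argument, which uses the Pythagorean theorem and the Cauchy-Schwarz and triangle inequalities. It rests on two observations: all these controls satisfy the same simple condition, and the corrected systems used by the extended algorithms are consistent. The rate is at least linear in every case, with an explicit factor.

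\medskip
\noindent{\bf Keywords:} Kaczmarz algorithm; extended Kaczmarz algorithm; least squares; linear convergence

\section{Introduction}

The method of Kaczmarz \cite{kacz} solves an $m\times n$ system $Ax=b$ by projecting successively onto the hyperplanes given by its equations. Its versions differ in the {\em control}, the rule that picks the next equation. One iteration of the Kaczmarz-Tanabe algorithm (KT) is a sweep through all the equations \cite{t71}. The Almost Cyclic Kaczmarz algorithm (ACK) visits every equation within any $\Gamma$ consecutive steps. The Maximal Residual Kaczmarz algorithm (MRK) picks an equation with largest residual \cite{ansorge}. For inconsistent systems, Popa \cite{cp95} added a second Kaczmarz iteration, which acts on the columns and corrects the right hand side. This gives the Extended Kaczmarz-Tanabe algorithm (EKT). The corresponding extensions ACEK and MREK of ACK and MRK are due to Petra and Popa \cite{spcp}.

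The main result of Popa's paper \cite{popa} is that KT, EKT and MREK converge at least linearly (Theorems 3.2, 4.1 and 4.3 there), and that the errors of ACK and ACEK are bounded by $C\delta^{\lfloor k/\Gamma\rfloor}$ with $\delta<1$, a behavior he calls sublinear (Theorems 3.4 and 4.4). Each algorithm has its own proof. Between them, these proofs rely on Tanabe's matrix description of a sweep, on auxiliary systems with repeated rows, on an earlier error recursion for EKT, and on several results from \cite{spcp}. For maximal residual row steps there is also a later analysis by Xiao, Yin and Zheng \cite{xyz}, with random column steps. It expands the squared error and handles the cross terms by two inequalities with auxiliary parameters, quoted from the journal version of \cite{popa}.

We replace these arguments by one lemma and one perturbation estimate, based on the following observations.
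\begin{itemize}
\item A sweep, an almost cyclic window and a maximal residual step all contain an index at which the initial residual is largest. This property alone forces a contraction, so the controls need not be treated separately.
\item Each corrected system is consistent. We may therefore apply the contraction to the error with respect to a solution of the {\em current} system, which is the error that the control sees. Moving to the final solution costs only a triangle inequality, and no cross terms appear.
\end{itemize}

The ingredients have earlier sources. The computation in Lemma \ref{lem} is the classical one for projection methods \cite{ansorge,mandel,bb}, and almost cyclic and greedy controls are treated jointly, for consistent problems, in \cite{krz}. The consistency of the corrected systems is contained in \cite[Remark 3.1]{spcp} and underlies \cite{dum}. The second form of identity (\ref{step}) below occurs in Du's analysis of the randomized extended Gauss-Seidel method \cite[Theorem 3.4]{du}, which follows \cite{mnr}. There, as in \cite{popa,xyz}, the contraction is applied to the error with respect to the final solution. What we add is the change of reference point and the resulting common proof.

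Section \ref{prelim} fixes the notation and the condition on the control. Section \ref{cons} treats KT, ACK and MRK, and Section \ref{incons} treats EKT, MREK and ACEK. Section \ref{final} compares the bounds with those of \cite{popa}. Statement and formula numbers from \cite{du,spcp,popa} refer to the arXiv versions.

\section{Preliminaries}\label{prelim}

We measure convergence in the same way as \cite{popa}.

\begin{definition}[\cite{gau}, Definition 4.2.1]
A sequence $(x^k)$ converges to $\xi$ {\bf at least linearly} if $\|x^k-\xi\|\le\epsilon_k$ for positive numbers $\epsilon_k$ such that $\epsilon_{k+1}/\epsilon_k$ has a limit in $(0,1)$.
\end{definition}

\begin{remark}\label{stair}
Let $\mu\in(0,1)$, $a>0$, and suppose that $\|x^k-\xi\|\le a(q+1)\mu^q$ with $q=\lfloor k/\Gamma\rfloor$. Then the convergence is at least linear: take $\epsilon_k=a(k+1)\mu^{k/\Gamma-1}$, for which the ratios tend to $\mu^{1/\Gamma}$. Moreover, for each $\delta\in(\mu,1)$ there is a $C$ such that $\|x^k-\xi\|\le C\delta^{\lfloor k/\Gamma\rfloor}$. All our claims of linear convergence follow from this remark.
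\end{remark}

Let $A$ be a real $m\times n$ matrix of any rank, with nonzero rows $A_i$ and nonzero columns $A^j$. Norms are Euclidean for vectors and spectral for matrices. We write $\cR$ for the range, $\cN$ for the null space, and $P_V$ for the orthogonal projection onto a subspace $V$. Put $M=\max_i\|A_i\|^2$ and $M'=\max_j\|A^j\|^2$. The smallest nonzero singular value $\sigma$ is the same for $A$ and $A^T$, and
\begin{equation}\label{sigma}
\|Av\|\ge\sigma\|v\|\qquad\text{for all } v\in\cR(A^T).
\end{equation}

Write the data as $\hat b=b+r$ with $b\in\cR(A)$ and $r\in\cN(A^T)$. The minimizers of $\|Ax-\hat b\|$ are the solutions of $Ax=b$. Given $x^0\in\R^n$, let $x^*$ be the unique vector with
\begin{equation}\label{xstar}
Ax^*=b,\qquad x^0-x^*\in\cR(A^T).
\end{equation}
Thus $x^*=P_{\cN(A)}x^0+x_{LS}$, where $x_{LS}$ is the minimal norm least squares solution.

Every algorithm below is built from steps of the form
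\begin{equation}\label{iter}
x^k=x^{k-1}-\frac{\langle A_{i_k},x^{k-1}\rangle-c^k_{i_k}}{\|A_{i_k}\|^2}\,A_{i_k},\qquad k\ge1,
\end{equation}
with right hand sides $c^k\in\R^m$. A step adds a multiple of a row, so the error $e^k=x^k-x^*$ stays in $\cR(A^T)$. We denote by $P_i$ the orthogonal projection onto $A_i^\perp$, and for a list $\gamma=(i_1,\dots,i_\Gamma)$ we set
\[
Q_\gamma=P_{i_\Gamma}\cdots P_{i_1},\qquad \tilde Q_\gamma=Q_\gamma P_{\cR(A^T)}.
\]

\begin{definition}\label{control}
A {\bf maximal index} of a vector is the position of an entry of largest absolute value. The control in (\ref{iter}) is {\bf $\Gamma$-maximal} if, for every $q\ge0$, the $q$-th {\bf block} $(i_{q\Gamma+1},\dots,i_{q\Gamma+\Gamma})$ contains a maximal index of the residual $Ax^{q\Gamma}-c^{q\Gamma+1}$.
\end{definition}

The maximal residual control is $1$-maximal by definition. A control whose blocks are {\bf complete}, that is, contain all of $1,\dots,m$, is $\Gamma$-maximal whatever the residuals are. This includes the cyclic and almost cyclic controls.

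\section{The consistent case}\label{cons}

\begin{lemma}\label{lem}
If $v\in\cR(A^T)$ and $\gamma=(i_1,\dots,i_\Gamma)$ contains a maximal index of $Av$, then
\[
\|Q_\gamma v\|\le\alpha_\Gamma\|v\|,\qquad\text{where}\quad
\alpha_\Gamma=\Big(1-\frac{\sigma^2}{\Gamma mM}\Big)^{1/2}<1 .
\]
\end{lemma}

\begin{proof}
Let $v^0=v$ and $v^s=P_{i_s}v^{s-1}$. By the Pythagorean theorem,
\[
D:=\|v\|^2-\|Q_\gamma v\|^2=\sum_{s=1}^\Gamma\|v^s-v^{s-1}\|^2 ,
\]
so the triangle and Cauchy-Schwarz inequalities give $\|v-v^s\|^2\le\Gamma D$ for every $s$. Choose $s$ such that $i_s$ is a maximal index of $Av$. Since $\langle A_{i_s},v^s\rangle=0$,
\[
\sigma^2\|v\|^2\le\|Av\|^2\le m\langle A_{i_s},v\rangle^2=m\langle A_{i_s},v-v^s\rangle^2\le mM\Gamma D. \qedhere
\]
\end{proof}

For a complete list the lemma applies to every $v\in\cR(A^T)$, and so $\|\tilde Q_\gamma\|\le\alpha_\Gamma$. To retain these sharper constants, we define the {\bf factor} $\alpha$ of a $\Gamma$-maximal control as the largest $\|\tilde Q_\gamma\|$ over its blocks if they are all complete, and as $\alpha_\Gamma$ otherwise. In both cases $\alpha\le\alpha_\Gamma<1$, and every block $\gamma$ satisfies
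\begin{equation}\label{contr}
\|Q_\gamma v\|\le\alpha\|v\|\quad\text{if $v\in\cR(A^T)$ and $\gamma$ contains a maximal index of $Av$.}
\end{equation}

\begin{theorem}\label{tcons}
Let $c^k=b$ for all $k$ in (\ref{iter}), and let the control be $\Gamma$-maximal with factor $\alpha$. Then
\[
\|x^k-x^*\|\le\alpha^{\lfloor k/\Gamma\rfloor}\|x^0-x^*\|,\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
Here $Ax^k-b=Ae^k$ and $e^k=P_{i_k}e^{k-1}$. Hence $\|e^k\|$ never increases, and (\ref{contr}) gives $\|e^{(q+1)\Gamma}\|\le\alpha\|e^{q\Gamma}\|$.
\end{proof}

\subsection{Kaczmarz-Tanabe algorithm}

{\bf Algorithm KT.} {\it Initialization:} $x^0\in\R^n$.\\
{\it Iterative step:} obtain $x^k$ from $x^{k-1}$ by a sweep, that is, by $m$ steps of type (\ref{iter}) with indices $m,\dots,1$ and right hand side $b$.

\begin{corollary}\label{ckt}
Let $\tilde Q=P_1\cdots P_mP_{\cR(A^T)}$. Then $\|\tilde Q\|\le\alpha_m<1$, and KT converges at least linearly, with $\|x^k-x^*\|\le\|\tilde Q\|^k\|x^0-x^*\|$.
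\end{corollary}

\begin{proof}
A sweep is a complete block of length $m$, so Theorem \ref{tcons} applies.
\end{proof}

\subsection{Single projection algorithms}

{\bf Algorithm Kaczmarz.} {\it Initialization:} $x^0\in\R^n$.\\
{\it Iterative step:} perform (\ref{iter}) with $c^k=b$, under one of the following controls.
\begin{itemize}
\item {\bf ACK:} any $\Gamma$ consecutive indices $i_k$ include all of $1,\dots,m$.
\item {\bf MRK:} $i_k$ is a maximal index of $Ax^{k-1}-b$.
\end{itemize}

\begin{corollary}\label{cack}
ACK and MRK converge at least linearly. Their errors $\|x^k-x^*\|$ are at most $\alpha^{\lfloor k/\Gamma\rfloor}\|x^0-x^*\|$ and $\alpha_1^k\|x^0-x^*\|$, respectively, where $\alpha=\max_\gamma\|\tilde Q_\gamma\|\le\alpha_\Gamma$ and $\gamma$ runs over the blocks.
\end{corollary}

\begin{proof}
The controls are $\Gamma$-maximal and $1$-maximal, respectively, so Theorem \ref{tcons} applies.
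\end{proof}

\section{The inconsistent case}\label{incons}

We now let the right hand side move within $\cR(A)$. The next theorem covers all three extended algorithms.

\begin{theorem}\label{tmain}
Let the control in (\ref{iter}) be $\Gamma$-maximal with factor $\alpha$, and let $\mu\in(0,1)$, $\mu\ge\alpha$. Suppose that, for some $K\ge0$ and all $q\ge0$,
\[
c^k\in\cR(A)\quad\text{and}\quad\|c^k-b\|\le K\mu^{q+1}\qquad\text{whenever } q\Gamma<k\le(q+1)\Gamma .
\]
Then, with $C=(\Gamma+1)K/\sigma$, we have for all $k\ge0$
\[
\|x^k-x^*\|\le\mu^q\big(\|x^0-x^*\|+(q+1)C\big),\qquad q=\lfloor k/\Gamma\rfloor .
\]
\end{theorem}

\begin{proof}
Choose $g^k\in\cR(A^T)$ with $Ag^k=c^k-b$, so that $x^*+g^k$ solves $Ax=c^k$. The residual at step $k$ is then $Ax^{k-1}-c^k=A(e^{k-1}-g^k)$, and (\ref{iter}) becomes
\begin{equation}\label{step}
e^k=P_{i_k}(e^{k-1}-g^k)+g^k=P_{i_k}e^{k-1}+(I-P_{i_k})g^k .
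\end{equation}

Let $\gamma$ be the $q$-th block and put $v=e^{q\Gamma}-g^{q\Gamma+1}\in\cR(A^T)$. By Definition \ref{control}, $\gamma$ contains a maximal index of $Av$. By (\ref{sigma}), $\|g^k\|\le\varepsilon:=K\mu^{q+1}/\sigma$ throughout the block. Use the first form of (\ref{step}) for the first step of the block, and the second form for the other steps. Starting from $v$, each step then applies $P_{i_k}$ and adds a vector of norm at most $\varepsilon$. Projections do not increase norms, so $\|e^{(q+1)\Gamma}-Q_\gamma v\|\le\Gamma\varepsilon$. Now (\ref{contr}) and $\|v\|\le\|e^{q\Gamma}\|+\varepsilon$ give
\[
\|e^{(q+1)\Gamma}\|\le\alpha\|v\|+\Gamma\varepsilon\le\mu\|e^{q\Gamma}\|+C\mu^{q+1}.
\]
By induction, $\|e^{q\Gamma}\|\le\mu^q(\|e^0\|+qC)$. Inside the block, the second form of (\ref{step}) gives $\|e^k\|\le\|e^{q\Gamma}\|+\Gamma\varepsilon\le\|e^{q\Gamma}\|+C\mu^q$.
\end{proof}

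The extended algorithms use the right hand sides $b^k=\hat b-y^k$, where $y^k$ is obtained from $y^0=\hat b$ by column steps
\[
\varphi_j(y)=y-\frac{\langle A^j,y\rangle}{\|A^j\|^2}A^j .
\]
These are Kaczmarz steps for the consistent system $A^Ty=0$. For this system the vector defined by (\ref{xstar}) is $r$, and the initial error is $y^0-r=b$. Therefore
\begin{equation}\label{rhs}
b^k-b=r-y^k\in\cR(A),
\end{equation}
and Theorem \ref{tcons}, applied to $A^T$, bounds the norm of this vector. It remains to read off $\Gamma$ and $K$ for each algorithm.

\subsection{Extended Kaczmarz-Tanabe algorithm}

{\bf Algorithm EKT.} {\it Initialization:} $x^0\in\R^n$, $y^0=\hat b$.\\
{\it Iterative step:} with $\Phi=\varphi_1\circ\dots\circ\varphi_n$, set $y^k=\Phi y^{k-1}$ and $b^k=\hat b-y^k$. Obtain $x^k$ from $x^{k-1}$ by a KT sweep with right hand side $b^k$.

\medskip
Put $\tilde\Phi=\Phi P_{\cR(A)}$. Corollary \ref{ckt} for $A^T$ shows that $\|\tilde\Phi\|<1$.

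\begin{corollary}\label{cekt}
EKT converges at least linearly. For every $\mu\in(0,1)$ with $\mu\ge\max\{\|\tilde Q\|,\|\tilde\Phi\|\}$,
\[
\|x^k-x^*\|\le\mu^k\Big(\|x^0-x^*\|+(k+1)\frac{(m+1)\|b\|}{\sigma}\Big).
\]
\end{corollary}

\begin{proof}
By (\ref{rhs}) and Corollary \ref{ckt} for $A^T$, $\|b^k-b\|\le\mu^k\|b\|$. The $q$-th block of row steps is the sweep with right hand side $b^{q+1}$. Apply Theorem \ref{tmain} with $\Gamma=m$ and $K=\|b\|$.
\end{proof}

\subsection{Extended single projection algorithms}

{\bf Algorithm Extended Kaczmarz.} {\it Initialization:} $x^0\in\R^n$, $y^0=\hat b$.\\
{\it Iterative step:} set $y^k=\varphi_{j_k}(y^{k-1})$ and $b^k=\hat b-y^k$, and perform (\ref{iter}) with $c^k=b^k$. The indices obey one of the following rules.
\begin{itemize}
\item {\bf MREK:} $j_k$ is a maximal index of $A^Ty^{k-1}$, and $i_k$ is a maximal index of $Ax^{k-1}-b^k$.
\item {\bf ACEK:} any $\Delta$ consecutive indices $j_k$ include all of $1,\dots,n$, and any $\Gamma$ consecutive indices $i_k$ include all of $1,\dots,m$.
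\end{itemize}
In \cite{popa} this column step is written without the denominator $\|A^{j_k}\|^2$, in line with the normalization $\|A^j\|=1$ made in \cite{spcp}. That setting is a special case of ours, with $M'=1$.

\begin{corollary}\label{cmrek}
MREK converges at least linearly. For every $\mu\in(0,1)$ with $\mu^2\ge\max\{1-\frac{\sigma^2}{mM},\,1-\frac{\sigma^2}{nM'}\}$,
\[
\|x^k-x^*\|\le\mu^k\Big(\|x^0-x^*\|+(k+1)\frac{2\|b\|}{\sigma}\Big).
\]
\end{corollary}

\begin{proof}
Both controls are $1$-maximal, with factors at most $\mu$. By (\ref{rhs}) and Theorem \ref{tcons} for $A^T$, $\|b^k-b\|\le\mu^k\|b\|$. Apply Theorem \ref{tmain} with $\Gamma=1$ and $K=\|b\|$.
\end{proof}

\begin{corollary}\label{cacek}
ACEK converges at least linearly. If $\alpha$ and $\beta$ are the factors of its row and column controls, the bound of Theorem \ref{tmain} holds for every $\mu\in(0,1)$ with $\mu\ge\max\{\alpha,\beta^{\Gamma/\Delta}\}$, and $K=\mu^{-1-\Delta/\Gamma}\|b\|$.
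\end{corollary}

\begin{proof}
By (\ref{rhs}) and Theorem \ref{tcons} for $A^T$, we have for $k>q\Gamma$
\[
\|b^k-b\|\le\beta^{\lfloor k/\Delta\rfloor}\|b\|\le\mu^{(k-\Delta)/\Gamma}\|b\|\le K\mu^{q+1},
\]
so Theorem \ref{tmain} applies.
\end{proof}

\section{Final comments}\label{final}

\noindent{\bf 5.1} Corollaries \ref{ckt}--\ref{cacek} contain the five theorems of \cite{popa}, for arbitrary rank and starting point. For KT and ACK they give the bounds stated there. For EKT they give the same factor $\max\{\|\tilde Q\|,\|\tilde\Phi\|\}$, with a different constant in front of $k+1$. For ACEK, the bound $C\delta^{\lfloor k/\Gamma\rfloor}$ follows from Corollary \ref{cacek} and Remark \ref{stair}. That remark also shows that the behavior called sublinear in \cite{popa} is in fact at least linear.

\medskip
\noindent{\bf 5.2} For MREK with unit columns, our factor for the squared error is $\max\{1-\sigma^2/(mM),\,1-\sigma^2/n\}$. Formulas (74)--(76) of \cite{popa} have $nM$ in place of $mM$, and in that form the estimate fails. To see this, let $\sqrt2A$ have the rows $(\frac45,\frac35)$ and $(\frac35,\frac45)$, followed by nine copies each of $(\frac13,0)$ and $(0,\frac13)$. The columns of $A$ are unit vectors, $M=\frac12$ and $\sigma^2=\frac{13}{25}$, so the factor with $nM$ is $0.74$. Take $\hat b=0$ and $x^0=(\frac35,-\frac45)$. Since $\frac7{25}>\frac4{15}$, MREK alternates between the first two rows, and $\|x^k-x^*\|^2=(24/25)^{2k}=0.9216^k$.

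The derivation of formula (68) in \cite{popa} also treats $Ax^{k-1}-b$ and $r-y^k$ as orthogonal, although both lie in $\cR(A)$. The analysis in \cite{xyz} accounts for the cross terms and arrives at the row factor $1-\theta^2\sigma^2/(mM)$, with a parameter $\theta<1$. The row factor in Corollary \ref{cmrek} corresponds to $\theta=1$.

\medskip
\noindent{\bf 5.3} The proof of Corollary \ref{cacek} uses only that the row control is $\Gamma$-maximal and the column control is $\Delta$-maximal. It therefore also covers mixed algorithms, such as maximal residual rows with cyclic columns.

\medskip
\noindent{\bf 5.4} The constant $\alpha_\Gamma$ was chosen for brevity. Much finer estimates of $\|\tilde Q\|$ are given in \cite{yd}; applied to $A$ and $A^T$, they can be inserted in Corollaries \ref{ckt} and \ref{cekt}. The rates for random controls, which \cite{popa} quotes from \cite{sv,zf}, are neither used nor reproved here.

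\end{document}
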